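\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\MM}{\mathsf M}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\DD}{\mathcal D}

\title{\textbf{Optimal Entry to an Investment Plan\\ with Non Convex Costs in All Regimes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Angelis, Ferrari, Martyr and Moriarty (2017) found the optimal time to enter a contract for the delivery of electricity, with Ornstein--Uhlenbeck prices, in two of three parameter regimes. We solve this entry problem in all three. The penalty is any decreasing, strictly convex $C^1$ function vanishing at full inventory, and the price has a linear drift reverting to a positive mean and any positive Lipschitz volatility. At each inventory level short of capacity, the entry region is a half-line or the union of a half-line and a compact interval. We determine exactly the premia for which the second shape occurs. For a fixed positive premium, we show that it occurs on an interval of inventories, and that the upper entry boundary is continuous apart from at most one jump. The entry region grows with the inventory once this boundary is nonnegative, but it can shrink while the boundary is negative.
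\end{abstract}

\noindent\textbf{MSC Classification:} 60G40, 93E20, 35R35, 49L20.

\noindent\textbf{Key words:} optimal entry, optimal stopping, singular stochastic control, irreversible investment, negative prices.

\section{Introduction}

This paper concerns the entry problem of \cite{DFMM}. An investor is offered a premium $P$ for undertaking to supply one unit of electricity at an exponentially distributed time. After accepting, she may add to her inventory by buying at the spot price $X$. If the inventory is $c<1$ when demand arrives, she pays $\Phi(c)$ times the current price. She chooses when to accept and how to buy. Since $X$ can be negative, the cost is not convex in the purchasing policy, even though $\Phi$ is convex.

In the classical models \cite{Dixit,MS} entry takes place when the price crosses a threshold. The same is true in \cite{DZ,GP}, where a control problem follows entry. The purchasing problem that follows entry here was introduced in \cite{DFM15} for an Ornstein--Uhlenbeck price. Its solution depends on the sign of an increasing function $k$ of the inventory. It is of reflecting type if $k>0$ and of repelling type if $k<0$. The regime in which $k$ changes sign was left open in \cite{DFM15}, and was treated in \cite{DFM19} for a Brownian price.

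The entry results of \cite{DFMM} cover the first two regimes. If $k>0$ there is a single threshold \cite[Thm.~4.13]{DFMM}, whose monotonicity and continuity in the inventory are left undecided \cite[Rem.~4.14]{DFMM}. If $k<0$ the entry region has one or two components \cite[Thms.~5.5, 5.6]{DFMM}. The two cases are told apart by comparing two minima, separately for each premium and inventory. The third regime is left for future work, and we know of no later treatment of it.

We solve the entry problem with no condition on $k$, and we allow the volatility to depend on the price.
\begin{itemize}
\item For every inventory $c<1$ and every real premium, the entry region has at most two components. There are two exactly when a single inequality, which does not involve $P$, holds and $P$ lies in an interval $[P_-(c),P_+(c))$. We identify both endpoints, the boundaries, the value function and an optimal policy (Theorem~\ref{thm:main}). Two components do occur in the third regime (Proposition~\ref{prop:K}).
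\item For fixed $P>0$, the inventories with two components form an interval, possibly empty. We describe how the second component appears and how it merges with the first (Theorem~\ref{thm:c}). When $k\ge0$ the threshold has a closed expression and is $C^1$ and strictly increasing, which settles the question in \cite[Rem.~4.14]{DFMM}.
\item When $k<0$, a larger inventory can delay entry (Proposition~\ref{prop:nonmon}).
\end{itemize}

We decouple entry from purchasing as in \cite{GP,DFMM}, and we write a control as a family of stopping times as in \cite{BK,GT}. The idea of a first purchase that carries the inventory past the zero of $k$ is taken from \cite{DFM19}. The stopping problems are treated by the concave majorants of \cite{DK}, and we use an index of the kind studied in \cite{Kar,BB}. The purchasing problem is only a tool here, and we do not determine its waiting set at negative prices. The main point of the proof is that the index is increasing at negative prices whatever that set may be, and has at most one decreasing stretch at positive prices.

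Section~\ref{sec:form} states the problem and Section~\ref{sec:dec} decouples it. Section~\ref{sec:time} solves the entry problem at a fixed inventory, and Section~\ref{sec:inv} lets the inventory vary. A conclusion and two appendices follow.

\section{Problem Formulation}\label{sec:form}

Let $B$ be a standard Brownian motion with its augmented filtration. The spot price solves
\begin{equation}\label{eq:X}
dX_t=\theta(\mu-X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x\in\R,
\end{equation}
and its generator is $\LL=\frac12\sigma^2\partial_{xx}+\theta(\mu-x)\partial_x$. Demand arrives at an independent exponential time of rate $\lambda$. The following assumption is in force throughout.

\begin{ass}\label{ass}
The constants $\theta,\mu,\lambda$ are positive and $\sigma:\R\to(0,\infty)$ is Lipschitz. The function $\Phi\in C^1([0,1])$ is decreasing and strictly convex, and $\Phi(1)=0$.
\end{ass}

In \cite{DFMM}, $\sigma$ is constant and $\Phi$ is $C^2$. Fix an initial inventory $c\in[0,1)$ and a premium $P\in\R$. For a stopping time $\tau$, let $\mathcal S^c_\tau$ be the set of adapted, nondecreasing, left-continuous processes $\nu$ that vanish on $[0,\tau]$ and satisfy $c+\nu\le1$. After averaging over the time of demand, as in \cite[Sec.~2]{DFMM}, the problem is to find
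\begin{equation}\label{eq:V}
V(x,c):=\inf_{\tau,\ \nu\in\mathcal S^c_\tau}\mathcal J_{x,c}(\tau,\nu),
\end{equation}
where
\[
\mathcal J_{x,c}(\tau,\nu):=\EE\Big[\int_{[\tau,\infty)}e^{-\lambda t}X_t\,d\nu_t+\int_\tau^\infty\lambda e^{-\lambda t}X_t\Phi(c+\nu_t)\,dt-e^{-\lambda\tau}P\Big].
\]
Discounted quantities are zero at an infinite time. Let $U(x,c)$ be the same infimum with $\tau=0$ and $P=0$. Filling the inventory at once shows that $U(x,c)\le(1-c)x$. The \emph{entry region} is
\[
\DD^c:=\{x\in\R: V(x,c)=U(x,c)-P\}.
\]

We use the notation
\[
a:=\frac{\theta\mu}{\lambda},\qquad b:=1+\frac\theta\lambda,\qquad q(x):=bx-a,\qquad p(x):=\frac{x+a}{b},\qquad\delta:=-\Phi'.
\]
Thus $p=q^{-1}$ and $p(x)=\EE\int_0^\infty\lambda e^{-\lambda t}X_t\,dt$. The function $\delta$ is nonnegative and strictly decreasing. The regimes of \cite{DFM15,DFMM} are determined by $k:=\lambda(b-\delta)$. We put
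\[
\hat c:=\min\big(\{y\in[0,1]:k(y)\ge0\}\cup\{1\}\big),\qquad \bar c:=c\vee\hat c.
\]
With this convention $\hat c=0$ in the reflecting regime and $\hat c=1$ in the repelling regime. The regime left open is the one in which $k$ has a zero in $[0,1]$.

\section{Decoupling and Preliminary Results}\label{sec:dec}

\subsection{Concave majorants}

Let $\phi$ and $\psi$ be the positive decreasing and increasing solutions of $\LL u=\lambda u$. The function $F:=\psi/\phi$ is an increasing bijection from $\R$ onto $(0,\infty)$. The \emph{transform} of a function $h$ is $(h/\phi)\circ F^{-1}$. We describe its shape in terms of prices, so that ``concave on $J$'' means concave on $F(J)$. With $w:=\psi'\phi-\psi\phi'$, the slope of the transform at $F(x)$ is
\begin{equation}\label{eq:D}
Dh:=\frac{h'\phi-h\phi'}{w},\qquad\text{and}\qquad (Dh)'=\frac{2\phi}{\sigma^2w}(\LL-\lambda)h\quad\text{if }h\in C^2 .
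\end{equation}

For continuous $h$ of at most linear growth, set $\MM h(x):=\sup_\tau\EE[e^{-\lambda\tau}h(X_\tau)]$. The set $\{\MM h=h\}$ is the \emph{contact set}. By Lemma~\ref{lem:X}, $h/\phi\to0$ at $-\infty$ and $h/\psi\to0$ at $+\infty$. Under these conditions \cite[Props.~5.12, 5.13]{DK} state that the transform of $\MM h$ is the least nonnegative concave majorant of the transform of $h$, and that the first entry time into the contact set is optimal. We use three elementary consequences.
\begin{itemize}
\item[(M1)] The majorant is nondecreasing, vanishes at $0+$ and is sublinear at infinity. It is affine on each component of the complement of the contact set. If such a component is bounded above, the transform of $h$ is not concave on it.
\item[(M2)] If $h\in C^1$, then $\MM h\in C^1$ and $D\MM h=Dh$ on the contact set. A point is a contact point if and only if the tangent to the transform of $h$ there has nonnegative slope and lies above that transform.
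\item[(M3)] If $u$ is \emph{excessive}, that is, nonnegative with concave transform, then $\MM(h+u)\le\MM h+u$. Hence every contact point of $h$ is a contact point of $h+u$.
\end{itemize}

Define
\[
N:=D1=\frac{|\phi'|}{w},\qquad n:=\frac{2\lambda\phi}{\sigma^2w},\qquad \eta(x):=p\Big(x+\frac{\phi(x)}{|\phi'(x)|}\Big).
\]
Then $Dp=N\eta$. Since $(\LL-\lambda)p=-\lambda x$, formula \eqref{eq:D} gives
\begin{equation}\label{eq:eta}
N'=-n,\qquad (N\eta)'=-nx,\qquad \eta'=\frac nN(\eta-x).
\end{equation}
By Lemma~\ref{lem:eta}, $\eta$ is a $C^1$ bijection of $\R$, and
\begin{equation}\label{eq:eta2}
\eta'>0,\qquad\eta(x)>x,\qquad q(\eta(x))>x .
\end{equation}

\subsection{Reduction to two stopping problems}

For $y\in[0,1]$ let
\[
r_y(\xi):=\delta(y)\xi-q(\xi)=a-(b-\delta(y))\xi .
\]
The expected saving from buying the marginal unit $y$ at price $x$ is $r_y(p(x))=\delta(y)p(x)-x$. By \eqref{eq:eta}, $D(r_y\circ p)=Nr_y(\eta)$, and this slope has derivative $-nr_y$.

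For $y>\hat c$ put $\beta(y):=\eta^{-1}\big(a/(b-\delta(y))\big)$. The slope $Nr_y(\eta)$ is negative on $(\beta(y),\infty)$. On $(-\infty,\beta(y)]$ it is nonnegative and decreasing, because $r_y(x)>r_y(\eta(x))\ge0$ there. Hence $v_y:=\MM(r_y\circ p)$ has contact set $(-\infty,\beta(y)]$, and
\[
v_y(x)=r_y\big(p(x\wedge\beta(y))\big)\frac{\phi(x)}{\phi(x\wedge\beta(y))},\qquad Dv_y=N\,r_y(\eta)^+ .
\]
Set
\begin{equation}\label{eq:f}
f_c(x):=\int_c^{\bar c}r_y(p(x))\,dy+\int_{\bar c}^1v_y(x)\,dy,\qquad \cA_c:=\{\MM f_c=f_c\}.
\end{equation}

We also need the static cost
\begin{equation}\label{eq:Q}
Q(\xi,c):=\min_{\bar c\le y\le1}\big\{(y-c)q(\xi)+\Phi(y)\xi\big\}=\Phi(c)\xi-\int_c^{\bar c}r_y(\xi)\,dy-\int_{\bar c}^1r_y(\xi)^+dy .
\end{equation}
On $(\bar c,1]$, the map $y\mapsto r_y(\xi)$ is positive if $\xi\le0$ and strictly decreasing if $\xi>0$. So the minimiser is unique, continuous in $(\xi,c)$ and nonincreasing in $\xi$. Let $g(x,c)$ be the minimiser for $\xi=\eta(x)$. For $y\in(\bar c,1)$ we have $g(x,c)>y$ if and only if $x<\beta(y)$. The function $Q(\cdot,c)$ is an increasing $C^1$ bijection of $\R$, with
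\[
Q_\xi(\eta(x),c)=b(g-c)+\Phi(g)>0,\qquad g=g(x,c).
\]
Moreover $Q(\xi,c)\le(1-c)q(\xi)$ for all $\xi$, and
\begin{equation}\label{eq:Qpos}
Q(\xi,c)=\int_c^1\min\{q(\xi),\delta(y)\xi\}\,dy>0\qquad\text{if }q(\xi)>0 .
\end{equation}
In particular \eqref{eq:Qpos} applies to $\xi=\eta(x)$ whenever $x\ge0$. Finally, put
\begin{equation}\label{eq:kappa}
\kappa(x,c):=(g-c)q(x)+\Phi(g)x=Q(\eta(x),c)-(\eta(x)-x)Q_\xi(\eta(x),c).
\end{equation}
Then \eqref{eq:eta}, \eqref{eq:f} and \eqref{eq:Q} give
\begin{equation}\label{eq:Df}
Df_c=N\big(\Phi(c)\eta-Q(\eta,c)\big),\qquad (Df_c)'=-n\big(\Phi(c)x-\kappa\big)=-n\int_c^{g(x,c)}r_y(x)\,dy .
\end{equation}

\begin{prop}\label{prop:dec}
We have
\[
U(\cdot,c)=\Phi(c)p-\MM f_c,\qquad V(\cdot,c)=-\MM\big(P-U(\cdot,c)\big).
\]
Let $\tau$ be the first entry time of $X$ into $\DD^c$, and let $\rho:=\inf\{t\ge\tau:X_t\in\cA_c\}$. Then $\tau$ and the control
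\begin{equation}\label{eq:nu}
\nu_t:=\Big(g\big(\min_{\rho\le s\le t}X_s,\,c\big)-c\Big)\mathbf 1_{\{t>\rho\}}
\end{equation}
are optimal in \eqref{eq:V}.
\end{prop}

\begin{proof}
Take any $\tau$ and $\nu\in\mathcal S^c_\tau$. The stopping times $\tau_y:=\inf\{t:c+\nu_t>y\}$, $y\in[c,1)$, are nondecreasing in $y$ and not smaller than $\tau$. We have
\[
\int e^{-\lambda t}X_t\,d\nu_t=\int_c^1e^{-\lambda\tau_y}X_{\tau_y}\,dy,\qquad \Phi(c+\nu_t)=\Phi(c)-\int_c^1\delta(y)\mathbf 1_{\{\tau_y<t\}}\,dy .
\]
Fubini's theorem, justified by Lemma~\ref{lem:X}, and the strong Markov property give
\[
\mathcal J_{x,c}(\tau,\nu)=\EE\big[e^{-\lambda\tau}(\Phi(c)p(X_\tau)-P)\big]-R,\qquad R:=\int_c^1\EE\big[e^{-\lambda\tau_y}r_y(p(X_{\tau_y}))\big]dy .
\]

Suppose that $c<\hat c$, and let $K(c):=\int_c^{\hat c}(\delta(y)-b)\,dy>0$. Then $\omega:=(\delta-b)/K(c)$ is a decreasing probability density on $[c,\hat c]$. Put $m_y:=\EE[e^{-\lambda\tau_y}]$ and $\pi_y:=\EE[e^{-\lambda\tau_y}p(X_{\tau_y})]$. Since $m$ is nonincreasing, Chebyshev's integral inequality yields
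\[
\int_c^{\hat c}\big(am_y+K(c)\omega(y)\pi_y\big)dy\le\int_c^{\hat c}\omega(y)\big(a(\hat c-c)m_y+K(c)\pi_y\big)dy\le a(\hat c-c)m_z+K(c)\pi_z
\]
for some $z\in[c,\hat c)$. The left side is the contribution of $[c,\hat c]$ to $R$. The right side equals $\EE[e^{-\lambda\tau_z}\int_c^{\hat c}r_y(p(X_{\tau_z}))\,dy]$. If $c\ge\hat c$, take $z=c$.

For $y>\bar c$ we have $\tau_y\ge\tau_z$, and $v_y$ is an excessive majorant of $r_y\circ p$. So the integrand of $R$ at $y$ is at most $\EE[e^{-\lambda\tau_z}v_y(X_{\tau_z})]$. Therefore
\[
R\le\EE\big[e^{-\lambda\tau_z}f_c(X_{\tau_z})\big]\le\EE\big[e^{-\lambda\tau}\MM f_c(X_\tau)\big].
\]

For the control \eqref{eq:nu}, started from an arbitrary $\tau$, we have $\tau_y=\rho$ for $y<\bar c$. For $y>\bar c$, $\tau_y$ is almost surely the first entry time into $(-\infty,\beta(y)]$ after $\rho$. Hence $R=\EE[e^{-\lambda\rho}f_c(X_\rho)]=\EE[e^{-\lambda\tau}\MM f_c(X_\tau)]$, and the bound is attained. Taking $\tau=0$ gives the formula for $U$. Minimising over $\tau$ gives the remaining claims.
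\end{proof}

\subsection{The entry index}

We define the \emph{entry index} by
\begin{equation}\label{eq:I}
I(x,c):=\frac{DU(x,c)}{N(x)}=U(x,c)+U_x(x,c)\frac{\phi(x)}{|\phi'(x)|}=\Phi(c)\eta(x)-\frac{D\MM f_c(x)}{N(x)} .
\end{equation}
It does not depend on $P$, and $I(x,c)=P$ is the smooth fit equation for a lower entry threshold at $x$. It can be computed from the data by the usual formula for the slope of a concave majorant:
\[
D\MM f_c(x)=\inf_{z<x}\ \sup_{z'>x}\ \frac{(f_c/\phi)(z')-(f_c/\phi)(z)}{F(z')-F(z)} .
\]
The next lemma, proved in Appendix~\ref{app:A}, contains all that we need about the purchasing problem.

\begin{lemma}\label{lem:A}
\begin{itemize}
\item[i)] If $c\ge\hat c$, then $\cA_c=\R$. If $c<\hat c$, each component of $\R\setminus\cA_c$ is bounded above and contains a point $z<0$ such that
\begin{equation}\label{eq:star}
b\big(g(x,c)-c\big)+\Phi(g(x,c))<\Phi(c)\qquad\text{for all }x\ge z .
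\end{equation}
Consequently $\cA_c\cap[0,\infty)=[\gamma(c),\infty)$ for some $\gamma(c)\ge0$.
\item[ii)] The functions $U$, $V$ and $I$ are continuous on $\R\times[0,1)$. We have $I\le\Phi(c)\eta$, and $I=Q(\eta,c)$ on $\cA_c$. The function $I(\cdot,c)$ is locally Lipschitz, and for a.e.\ $x$
\begin{equation}\label{eq:NI}
(NI)'=-n\bar\kappa,\qquad I'=\frac nN(I-\bar\kappa),\qquad\bar\kappa\le\Phi(c)x,
\end{equation}
where $\bar\kappa:=\kappa$ on $\cA_c$ and $\bar\kappa:=\Phi(c)x$ off $\cA_c$.
\item[iii)] The sets $\cA_c$ increase with $c$, and $\gamma$ is nonincreasing and continuous on $[0,1)$. For $c<\hat c$, $\gamma(c)$ is the unique $x\ge0$ with $Df_c(x)=D\MM f_c(0)$.
\end{itemize}
\end{lemma}

\section{The Timing of Entry}\label{sec:time}

In this section $c\in[0,1)$ is fixed and is often omitted from the notation. By \eqref{eq:NI}, postponing entry costs $\lambda(P-\bar\kappa)$ per unit time. This rate jumps upwards at $\gamma$ when $\gamma>0$, which may create a second entry interval. Whether it can do so for some premium is decided by the inequality
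\begin{equation}\label{K}
Q\big(\eta(\gamma(c)),c\big)<\Phi(c)\gamma(c).\tag{K}
\end{equation}
The left side is positive, so \eqref{K} implies $\gamma(c)>0$ and $c<\hat c$.

\begin{lemma}\label{lem:shape}
We have $I(x)\to\pm\infty$ as $x\to\pm\infty$, $I>0$ on $[0,\infty)$, and $I'>0$ a.e.\ on $(-\infty,0]$. If \eqref{K} fails, then $I$ is strictly increasing on $\R$. If \eqref{K} holds, there is $x_m\in(0,\gamma)$ with $I(x_m)=\Phi(c)x_m$ such that $I$ is strictly increasing on $(-\infty,x_m]$ and on $[\gamma,\infty)$, and strictly decreasing on $[x_m,\gamma]$.
\end{lemma}

\begin{proof}
The limits follow from Lemma~\ref{lem:A}-ii). On $[\gamma,\infty)$ we have $I=Q(\eta,c)>0$. On $[0,\gamma]$ the function $NI$ is nonincreasing by \eqref{eq:NI}, so $I>0$ there too.

On $\cA_c$ we have $I-\bar\kappa=(\eta-x)Q_\xi>0$. Now take a component of $\R\setminus\cA_c$, with right endpoint $z_+$. On it, $I'$ has the sign of $j:=N(I-\Phi(c)x)$, and $j'=-N\Phi(c)<0$.

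Suppose that $z_+\le0$, and write $g=g(z_+,c)$. By \eqref{eq:eta2}, then \eqref{eq:star} and $b>1$,
\[
I(z_+)=(g-c)q(\eta(z_+))+\Phi(g)\eta(z_+)>\big(g-c+\Phi(g)\big)z_+\ge\Phi(c)z_+ .
\]
Hence $j>0$ on the whole component.

The only other possibility is $z_+=\gamma>0$, and then the component contains $0$. Here $j(0)=N(0)I(0)>0$, while $j(\gamma)<0$ is exactly \eqref{K}. Since $j$ is strictly decreasing, the claims follow.
\end{proof}

Write
\[
G(x):=\frac{P-U(x)}{\phi(x)},\qquad T(x):=D(P-U)(x)=N(x)\big(P-I(x)\big).
\]
Thus $G$ is the transform of the reward from entering, read as a function of the price, and $T$ is its slope. Note that $N\,dF=d(1/\phi)$.

Assume \eqref{K}. For $P\in[I(\gamma),I(x_m)]$, let $u(P)\le x_m$ and $v(P)\ge\gamma$ be the solutions of $I=P$ in these two ranges. Put
\[
\Delta(P):=G(v(P))-G(u(P))=\int_{u(P)}^{v(P)}(P-I)\,d(1/\phi).
\]
The function $\Delta$ is continuous, negative at $I(\gamma)$ and positive at $I(x_m)$. The points $u(P)$ and $v(P)$ maximise $G$ on $(-\infty,x_m]$ and on $[\gamma,\infty)$ respectively. So for $P<P'$,
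\[
\Delta(P')-\Delta(P)\ge(P'-P)\Big(\frac1{\phi(v(P))}-\frac1{\phi(u(P'))}\Big)>0 .
\]
We may therefore define $P_-(c)$ by the equal area rule $\Delta(P_-(c))=0$. We also set $P_+(c):=\Phi(c)\gamma(c)$. Then
\[
0<I(\gamma)<P_-(c)<I(x_m)<P_+(c).
\]

Finally, whether or not \eqref{K} holds, let $\ell^\circ(c)$ be the solution of $Q(\eta(x),c)=P$. By \eqref{eq:Q},
\begin{equation}\label{eq:lo}
\ell^\circ(c)=\eta^{-1}\Big(\max_{\bar c\le y\le1}\frac{\lambda P+\theta\mu(y-c)}{(\lambda+\theta)(y-c)+\lambda\Phi(y)}\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $c\in[0,1)$ and $P\in\R$. If \eqref{K} fails, let $\ell$ be the unique solution of $I(x,c)=P$. If \eqref{K} holds, let $\ell$ be the smallest solution when $P<P_-(c)$ and the largest when $P\ge P_-(c)$.
\begin{itemize}
\item[i)] If \eqref{K} fails, or if $P\notin[P_-(c),P_+(c))$, then $\DD^c=(-\infty,\ell]$.
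\item[ii)] If \eqref{K} holds and $P_-(c)\le P<P_+(c)$, then
\[
\DD^c=(-\infty,\ell_1]\cup[\ell_2,\ell],\qquad \ell_1<P/\Phi(c)<\gamma(c)<\ell_2\le\ell .
\]
Here $(\ell_1,\ell_2)$ is the unique pair in $(-\infty,P/\Phi(c)]\times[\gamma(c),\ell]$ satisfying
\begin{equation}\label{eq:tan}
T(\ell_1)=T(\ell_2)=\frac{G(\ell_2)-G(\ell_1)}{F(\ell_2)-F(\ell_1)} .
\end{equation}
\item[iii)] We have $\ell=\ell^\circ(c)$ whenever $\ell\in\cA_c$. This includes the case $c\ge\hat c$, and the case in which \eqref{K} holds and $P\ge P_-(c)$.
\item[iv)] The policy of Proposition~\ref{prop:dec} is optimal. The function $V(\cdot,c)$ is $C^1$ and equals $U(\cdot,c)-P$ on $\DD^c$. For $x>\ell$,
\[
V(x,c)=\big(U(\ell,c)-P\big)\frac{\phi(x)}{\phi(\ell)},
\]
and in case ii), for $\ell_1<x<\ell_2$,
\[
V(x,c)=-\phi(x)\big[G(\ell_1)+T(\ell_1)\big(F(x)-F(\ell_1)\big)\big].
\]
\end{itemize}
\end{theorem}

\begin{proof}
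We have $G(-\infty)=0$, and by Lemma~\ref{lem:shape} the slope $T$ is positive near $-\infty$ and negative near $+\infty$. So $G$ attains a positive maximum. In this proof $\ell$ denotes the largest maximiser of $G$; Step~4 shows that this agrees with the statement. Then $I(\ell)=P$. The least nonnegative concave majorant of $G$ equals $G(\ell)$ on $[\ell,\infty)$, so $\ell=\max\DD^c$. Put $x_1:=P/\Phi(c)$.

\medskip
\emph{Step 1. Concavity and convexity of $G$.} By \eqref{eq:NI}, $T'=-n(P-\bar\kappa)$ a.e. This has three consequences.
\begin{itemize}
\item[(a)] $T$ is strictly decreasing on $(-\infty,x_1]$, because $\bar\kappa\le\Phi(c)x$.
\item[(b)] If $0<x_1<\gamma$, then $T$ is strictly increasing on $[x_1,\gamma]$, because $\bar\kappa=\Phi(c)x$ on $[x_1,\gamma)$.
\item[(c)] If $\ell>\gamma$, then $T$ is strictly decreasing on $[\gamma,\ell]$, because $\bar\kappa<I\le I(\ell)=P$ there.
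\end{itemize}

\emph{Step 2. One component.} We show that $T$ is strictly decreasing on $(-\infty,\ell]$ unless
\begin{equation}\label{eq:split}
0<x_1<\gamma<\ell .
\end{equation}
If $P\le0$, Lemma~\ref{lem:shape} gives $\ell<0$ and $\bar\kappa<I\le P$ a.e.\ on $(-\infty,\ell]$, as required.

Let $P>0$. The case $x_1<\ell\le\gamma$ is impossible: by (b) and $T(\ell)=0$, the function $G$ would be strictly decreasing on $[x_1,\ell]$. Thus
\begin{equation}\label{eq:low}
P>0\ \text{ and }\ \ell\le\gamma\quad\Longrightarrow\quad\ell\le x_1 ,
\end{equation}
and (a) applies when $\ell\le\gamma$. If $\ell>\gamma$ and $x_1\ge\gamma$, then (a) and (c) together cover $(-\infty,\ell]$.

So when \eqref{eq:split} fails, $G$ is increasing and strictly concave on $(-\infty,\ell]$. Then $\ell$ is its only maximiser and $\DD^c=(-\infty,\ell]$.

\medskip
\emph{Step 3. Two components.} Assume \eqref{eq:split}. Then $G$ is strictly concave on $(-\infty,x_1]$ and on $[\gamma,\ell]$, and strictly convex on $[x_1,\gamma]$. By (M2), no point of $[x_1,\gamma]$ is in $\DD^c$. By (M1), every component of $(-\infty,\ell)\setminus\DD^c$ meets $[x_1,\gamma]$. Hence there is exactly one component $(\ell_1,\ell_2)$, and $-\infty\le\ell_1<x_1<\gamma<\ell_2\le\ell$.

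If $\ell_1=-\infty$, the majorant is linear near the origin, so $G/F=(P-U)/\psi$ is bounded above near $-\infty$. This contradicts $U\le(1-c)x$. Thus $\ell_1$ is finite, and \eqref{eq:tan} follows from (M1) and (M2).

Conversely, let $(z_1,z_2)\in(-\infty,x_1]\times[\gamma,\ell]$ solve \eqref{eq:tan}. The common tangent lies above $G$ on the two concave pieces, and hence on the convex piece between them. Its slope $T(z_2)$ is nonnegative, so it also lies above $G$ on $[\ell,\infty)$. By (M2), $z_1,z_2\in\DD^c$, so $z_1\le\ell_1$ and $z_2\ge\ell_2$, and the majorant is affine on $[z_1,z_2]$. It equals the strictly concave function $G$ on $[z_1,\ell_1]$ and on $[\ell_2,z_2]$. Therefore $z_1=\ell_1$ and $z_2=\ell_2$.

\medskip
\emph{Step 4. The premia for which \eqref{eq:split} holds.} If \eqref{K} fails, $\ell$ is the only solution of $I=P$. If moreover $\ell>\gamma$, then $P>I(\gamma)\ge\Phi(c)\gamma$. So \eqref{eq:split} fails.

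Assume \eqref{K}, and use Lemma~\ref{lem:shape} to read off the sign of $T$.
\begin{itemize}
\item If $P\le I(\gamma)$, then $\ell$ is the smallest solution of $I=P$, and $\ell<\gamma$.
\item If $P\ge I(x_m)$, then $\ell$ is the largest solution, and $\ell>\gamma$.
\item Otherwise the local maxima of $G$ are $u(P)<\gamma$ and $v(P)>\gamma$, and $\ell=v(P)$ if and only if $\Delta(P)\ge0$.
\end{itemize}
So $\ell$ is as stated, and $\ell>\gamma$ if and only if $P\ge P_-(c)$. Since $x_1<\gamma$ means $P<P_+(c)$, parts i) and ii) are proved.

Part iii) follows from $I=Q(\eta,c)$ on $\cA_c$. Part iv) follows from Proposition~\ref{prop:dec}, (M1) and (M2).
\end{proof}

In particular, entry is always of threshold type when $P\le0$. The next result, proved in Appendix~\ref{app:A}, says when \eqref{K} holds.

\begin{prop}\label{prop:K}
\begin{itemize}
\item[i)] There is a constant $\delta_0$, depending only on $\lambda,\theta,\mu,\sigma$, such that \eqref{K} holds whenever $\Phi(c)\ge\delta_0(1-c)$. In particular, for every price model \eqref{eq:X} and every prescribed $\hat c\in(0,1]$, there are a smooth $\Phi$ and a premium for which $\DD^0$ has two components.
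\item[ii)] If $\sigma$ is constant, there is $c^\sharp\in[0,\hat c]$ such that \eqref{K} holds if and only if $c<c^\sharp$.
\end{itemize}
\end{prop}

\section{The Role of the Initial Inventory}\label{sec:inv}

We now fix $P>0$ and let $c$ vary. We write $\ell(c)$, $\ell_1(c)$, $\ell_2(c)$, $G_c$ and $T_c$ for the objects of Section~\ref{sec:time}, and we define
\[
c_-:=\inf\{c\in[0,1):\ell(c)>\gamma(c)\},\qquad c_+:=\inf\{c\in[0,1):\Phi(c)\gamma(c)\le P\}.
\]

\begin{theorem}\label{thm:c}
Let Assumption~\ref{ass} hold and let $P>0$. Then $c_-<1$, $c_+<1$, and the following hold.
\begin{itemize}
\item[i)] The function $\ell^\circ$ is $C^1$ on $[0,1)$, has positive derivative, and tends to $+\infty$ as $c\uparrow1$. We have $\ell=\ell^\circ$ on $[c_-\wedge\hat c,1)$.
\item[ii)] The region $\DD^c$ has two components if and only if $c_-\le c<c_+$. If this interval is nonempty, then $\ell_1$ and $\ell_2$ are continuous on it, $\ell_1$ is nondecreasing, $\ell_2$ is nonincreasing, and both tend to $\gamma(c_+)$ as $c\uparrow c_+$.
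\item[iii)] The boundary $\ell$ is continuous on $[0,1)$ unless $0<c_-<c_+$. In that case its only discontinuity is at $c_-$, where the second component appears as a single point:
\[
\lim_{c\uparrow c_-}\ell(c)=\ell_1(c_-)<\ell_2(c_-)=\ell(c_-).
\]
\item[iv)] If $\ell(c)\ge0$ or $c\ge\hat c$, then $\DD^c\subset\DD^{c'}$ and $\ell(c)<\ell(c')$ for all $c'\in(c,1)$.
\end{itemize}
\end{theorem}

The proof rests on a comparison of two entry problems, each normalised by its penalty.

\begin{lemma}\label{lem:comp}
Let $P>0$, $\ell(c)>\gamma(c)$ and $c<c'<1$. Then $\ell(c')=\ell^\circ(c')>\ell(c)$, this point is the only maximiser of $G_{c'}$, and $\DD^c\subset\DD^{c'}$.
\end{lemma}

\begin{proof}
Put $v:=\ell(c)=\ell^\circ(c)>0$. By \eqref{eq:Qpos}, $Q(\eta(v),\cdot)$ is strictly decreasing. Hence $v':=\ell^\circ(c')>v$. If $c'\ge\hat c$, then $\DD^{c'}=(-\infty,v']$ by Theorem~\ref{thm:main}, and the claims follow. Assume that $c'<\hat c$.

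\medskip
\emph{Step 1.} We prove that
\begin{equation}\label{eq:comp}
\frac{P-\bar\kappa(x,c')}{\Phi(c')}\ge\frac{P-\bar\kappa(x,c)}{\Phi(c)}\qquad\text{for a.e.\ }x\le v .
\end{equation}
Off $\cA_c$, the right side equals $P/\Phi(c)-x$ and the left side is at least $P/\Phi(c')-x$, so \eqref{eq:comp} holds.

On $\cA_c\subset\cA_{c'}$ we may replace $\bar\kappa$ by $\kappa$. For $s\in[c,c']$ the level $g=g(x,s)$ does not depend on $s$, because $s<\hat c$. With $\xi:=\eta(x)$, formula \eqref{eq:kappa} gives
\begin{align*}
\Phi(s)^2\,\partial_s\frac{P-\kappa(x,s)}{\Phi(s)}&=q(x)\Phi(s)+\delta(s)\big(P-\kappa(x,s)\big)\\
&=\Big[q(\xi)\Phi(s)+\delta(s)\big(P-Q(\xi,s)\big)\Big]+(\xi-x)\Big[\delta(s)Q_\xi(\xi,s)-b\Phi(s)\Big].
\end{align*}
Convexity of $\Phi$ and $\delta(s)>b$ imply
\[
\delta(s)Q_\xi=b\,\delta(s)(g-s)+\delta(s)\Phi(g)\ge b\big(\Phi(s)-\Phi(g)\big)+b\Phi(g),
\]
so the second bracket is nonnegative. If $q(\xi)\ge0$, the first bracket is nonnegative because
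\[
Q(\xi,s)\le Q(\eta(v),s)\le Q(\eta(v),c)=P .
\]
If $q(\xi)<0$, we use $Q(\xi,s)\le(1-s)q(\xi)$. The first bracket is then at least $q(\xi)\big(\Phi(s)-(1-s)\delta(s)\big)$, which is nonnegative by convexity of $\Phi$. Integrating in $s$ proves \eqref{eq:comp}.

\medskip
\emph{Step 2.} By \eqref{eq:comp}, $Z:=G_{c'}/\Phi(c')-G_c/\Phi(c)$ is concave on $(-\infty,v]$ in the coordinate $F$. Since $T_c(v)=0$ and $v>\gamma(c')$, its slope at $v$ is
\[
\frac{T_{c'}(v)}{\Phi(c')}=\frac{N(v)\big(P-Q(\eta(v),c')\big)}{\Phi(c')}>0 .
\]
So $Z$ is increasing on $(-\infty,v]$, and $v$ maximises $G_{c'}$ on that half-line. On $[v,\infty)$ we have $I(\cdot,c')=Q(\eta,c')$. Hence $T_{c'}$ is positive and decreasing on $[v,v')$, and negative on $(v',\infty)$. Thus $v'$ is the only maximiser of $G_{c'}$.

Let $x\in\DD^c$, so that $x\le v$ and $T_c(x)\ge0$. The tangents to $G_c$ and $Z$ at $x$ lie above these functions on $(-\infty,v]$. The same is therefore true of the tangent to $G_{c'}$ at $x$. By concavity of $Z$, its slope satisfies $T_{c'}(x)\ge T_{c'}(v)=\max_{[v,\infty)}T_{c'}>0$. So it lies above $G_{c'}$ everywhere, and $x\in\DD^{c'}$ by (M2).
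\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:c}]
Every maximiser $x$ of $G_c$ satisfies $P=I(x,c)\le\Phi(c)\eta(x)$. Also, either $x\le\gamma(c)$ or $x=\ell^\circ(c)$. Hence
\begin{equation}\label{eq:bounds}
\eta^{-1}\big(P/\Phi(c)\big)\le x\le\max\{\gamma(0),\ell^\circ(c)\}.
\end{equation}
The lower bound tends to $+\infty$ as $c\uparrow1$. As $\gamma$ is bounded, we obtain $c_-<1$ and $\ell^\circ(1-)=+\infty$. Since $\Phi\gamma$ is continuous, nonincreasing and tends to $0$, we have $c_+<1$ and $\{c:P<\Phi(c)\gamma(c)\}=[0,c_+)$. By joint continuity of $U$, a limit of maximisers of $G_{c_j}$, with $c_j\to c$, maximises $G_c$.

\medskip
\emph{Proof of i).} The equation $Q(\xi,c)=P>0$ forces $q(\xi)>0$. In that range $Q$ is jointly $C^1$, with $Q_\xi>0$ and $Q_c=-\min\{q(\xi),\delta(c)\xi\}<0$ by \eqref{eq:Qpos}. The implicit function theorem and $\eta'>0$ give the claims on $\ell^\circ$.

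We have $\ell=\ell^\circ$ on $[\hat c,1)$ by Theorem~\ref{thm:main}, and $\ell=\ell^\circ>\gamma$ on $(c_-,1)$ by Lemma~\ref{lem:comp}. Letting $c\downarrow c_-$, we see that $\ell^\circ(c_-)\ge\gamma(c_-)$ and that this point maximises $G_{c_-}$. It is the largest maximiser, because $I(\cdot,c_-)>P$ to its right.

\medskip
\emph{Proof of ii).} By \eqref{eq:split}, $\DD^c$ has two components if and only if $c<c_+$ and $\ell(c)>\gamma(c)$. The last inequality holds for $c>c_-$ and fails for $c<c_-$. If $c_-<c_+$, it also holds at $c_-$, since \eqref{eq:low} excludes $\ell(c_-)=\gamma(c_-)$.

Let $c_-\le c<c'<c_+$. By Lemma~\ref{lem:comp}, the interval $(\ell_1(c'),\ell_2(c'))$ does not meet $\DD^c$. It contains $\gamma(c')<\ell(c)$, so it lies in $(\ell_1(c),\ell_2(c))$. This proves monotonicity.

One-sided limits of $(\ell_1,\ell_2)$ at a point of $[c_-,c_+)$ solve \eqref{eq:tan} within the closed constraints of Theorem~\ref{thm:main}-ii). Continuity therefore follows from uniqueness. As $c\uparrow c_+$ we have $P/\Phi(c)\to\gamma(c_+)$. The limits $z_1,z_2$ of $\ell_1,\ell_2$ satisfy
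\[
z_1\le\gamma(c_+)\le z_2\le\ell(c_+),\qquad T_{c_+}(z_1)=T_{c_+}(z_2).
\]
By Step~2 of the proof of Theorem~\ref{thm:main}, $T_{c_+}$ is strictly decreasing on $(-\infty,\ell(c_+)]$. So $z_1=z_2=\gamma(c_+)$.

\medskip
\emph{Proof of iii).} The maximiser of $G_c$ is unique for $c\notin[c_-,c_+)$ by the same Step~2, and for $c>c_-$ by Lemma~\ref{lem:comp}. At all such points $\ell$ is continuous, by \eqref{eq:bounds}. It is right-continuous at $c_-$ by i).

Suppose that $0<c_-<c_+$. By \eqref{eq:low}, any limit point $z$ of $\ell(c)$ as $c\uparrow c_-$ satisfies $z\le P/\Phi(c_-)$. It also maximises $G_{c_-}$. So $(z,\ell(c_-))$ solves \eqref{eq:tan} with slope zero. Uniqueness gives $z=\ell_1(c_-)$ and $\ell(c_-)=\ell_2(c_-)$.

\medskip
\emph{Proof of iv).} The case $c\ge\hat c$ follows from i) and Theorem~\ref{thm:main}, and the case $\ell(c)>\gamma(c)$ from Lemma~\ref{lem:comp}. Let $0\le\ell(c)\le\gamma(c)=:\gamma$. For $x\in[0,\gamma]$ and $s\in\{c,c'\}$, equation \eqref{eq:NI} gives
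\[
N(x)I(x,s)=N(\gamma)Q(\eta(\gamma),s)+\int_x^\gamma n(z)\bar\kappa(z,s)\,dz .
\]
Here $Q(\eta(\gamma),c')<Q(\eta(\gamma),c)$ and $\bar\kappa(z,c')\le\Phi(c')z\le\Phi(c)z=\bar\kappa(z,c)$ for a.e.\ $z\in[0,\gamma)$. Thus $I(\cdot,c')<I(\cdot,c)\le P$ on $[0,\ell(c)]$. By Lemma~\ref{lem:shape}, $I(\cdot,c')<P$ on all of $(-\infty,\ell(c)]$, and so $\ell(c')>\ell(c)$.

If $\DD^{c'}$ is a half-line, the inclusion follows. Otherwise $c<c_-\le c'<c_+$. We have just shown that $\ell(c)<\ell(s)$ for all $s>c$. Letting $s\uparrow c_-$ and using iii) and ii), we get $\ell(c)\le\ell_1(c_-)\le\ell_1(c')$. Hence $\DD^c\subset\DD^{c'}$.
\end{proof}

If $k\ge0$ on $[0,1]$, then $\hat c=0$, and \eqref{eq:lo} gives the entry threshold at every inventory. In the repelling regime, the condition in part iv) cannot be dropped. By Proposition~\ref{prop:K}-i), the hypotheses of the next result hold whenever $\delta(1)\ge\max\{b,\delta_0\}$.

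\begin{prop}\label{prop:nonmon}
Suppose that $\hat c=1$, $0\le c<c'<1$ and $\gamma(c')>0$. Then $\ell(c')<\ell(c)<0$ for all sufficiently small $P>0$.
\end{prop}

\begin{proof}
Let $s\in\{c,c'\}$ and $\varepsilon_s:=(1-s)/\Phi(s)$. Strict convexity of $\Phi$ gives $\varepsilon_c<\varepsilon_{c'}$. Since $\hat c=1$, we have $f_s(x)=\Phi(s)(p(x)-\varepsilon_sx)$ and $g\equiv1$. By \eqref{eq:Df}, the transform of $f_s$ is strictly convex up to a negative price and concave afterwards. As $\gamma(s)>0$, it follows that $\cA_s=[\gamma(s),\infty)$. On $(-\infty,\gamma(s)]$ the majorant is linear, with slope $\Phi(s)A_s$, where
\[
A_s:=\max_z\frac{p(z)-\varepsilon_sz}{\psi(z)},
\]
and the maximum is attained at $\gamma(s)$. Testing $A_c$ with $z=\gamma(c')>0$ gives $A_c>A_{c'}$.

By Lemma~\ref{lem:shape}, $I(\cdot,s)$ has a unique zero $z_s$, which is negative, and $\ell(s)\to z_s$ as $P\downarrow0$. By \eqref{eq:I}, $(N\eta)(z_s)=A_s$. The function $N\eta$ is strictly increasing on $(-\infty,0]$ by \eqref{eq:eta}. Hence $z_{c'}<z_c<0$.
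\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, the entry decision is governed in every regime by one index $I(\cdot,c)$, which does not depend on the premium. Either the index is increasing, and entry is of threshold type for every premium, or it has exactly one decreasing stretch. In the second case the entry region splits precisely for $P\in[P_-(c),P_+(c))$. For a fixed positive premium, the second component is present on an interval of inventories, and it grows until it merges with the first at the purchasing boundary $\gamma$. A larger inventory enlarges the entry region once that region reaches nonnegative prices, but need not do so before.

\appendix
\section{Proofs from Sections \ref{sec:dec} and \ref{sec:time}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
We first note that
\begin{equation}\label{eq:conc}
(Df_c)'(x)<0\qquad\text{if }x\ge0\text{ and }g(x,c)>c .
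\end{equation}
Indeed, for $c<y<g(x,c)$ the affine function $r_y$ is positive at $0$ and nonnegative at $\eta(x)>x$. So $r_y(x)>0$, and \eqref{eq:Df} applies.

\medskip
i) If $c\ge\hat c$, then $f_c=\int_c^1v_y\,dy$ is excessive, so $\cA_c=\R$. Let $c<\hat c$. With $K(c)$ as in the proof of Proposition~\ref{prop:dec},
\begin{equation}\label{eq:uc}
\frac{f_c}{K(c)}=p+u_c,\qquad u_c:=\frac{a(\hat c-c)}{K(c)}+\frac1{K(c)}\int_{\hat c}^1v_y\,dy .
\end{equation}
In particular $f_c/\phi\to+\infty$ at $+\infty$. On a component of $\R\setminus\cA_c$ that is unbounded above, the majorant would be affine and sublinear, hence constant. This is impossible.

By (M1), each component therefore contains a point $z$ with $(Df_c)'(z)>0$. By \eqref{eq:conc}, $z<0$. By \eqref{eq:Df},
\[
a\big(g(z,c)-c\big)+z\int_c^{g(z,c)}(\delta(y)-b)\,dy<0,
\]
so the integral is positive. For $x\ge z$ we have $\hat c\le g(x,c)\le g(z,c)$, and $\delta<b$ on $(\hat c,1]$. Hence $\int_c^{g(x,c)}(\delta(y)-b)\,dy>0$, which is \eqref{eq:star}. Since every component contains a negative point, at most one meets $[0,\infty)$, and it does so in an interval $[0,\gamma(c))$.

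\medskip
ii) By \eqref{eq:f}, $|f_c-f_{c'}|\le C|c-c'|(1+|x|)$. By Lemma~\ref{lem:X}, $\MM$ preserves bounds of this form up to a constant. So $\MM f_c$, $U$ and $V$ are jointly continuous. Pointwise convergence of concave $C^1$ functions to a $C^1$ limit implies locally uniform convergence of their derivatives. So $D\MM f_c$ and $I$ are jointly continuous too.

The function $D\MM f_c$ is continuous, nonnegative and nonincreasing. It agrees with the $C^1$ function $Df_c$ on the closed set $\cA_c$, and it is constant on each component of the complement. It is therefore locally Lipschitz, with a.e.\ derivative $(Df_c)'\mathbf 1_{\cA_c}\le0$. The remaining claims follow from \eqref{eq:eta}, \eqref{eq:Df} and \eqref{eq:I}.

\medskip
iii) Both $1/K(c)$ and $(\hat c-c)/K(c)$ increase on $[0,\hat c)$, the second because $\delta$ decreases. So $u_{c'}-u_c$ is excessive for $c<c'<\hat c$. Then (M3) and \eqref{eq:uc} give $\cA_c\subset\cA_{c'}$. For $c'\ge\hat c$ the inclusion is trivial. Hence $\gamma$ is nonincreasing, and it vanishes on $[\hat c,1)$.

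Suppose that $\hat c>0$ and $c\in[0,\hat c]\cap[0,1)$. Then $g(\cdot,c)>c$; for $c=\hat c$ this holds because $r_{\hat c}\equiv a>0$. By \eqref{eq:conc}, $Df_c$ is strictly decreasing on $[0,\infty)$. Since $D\MM f_c$ is constant on $[0,\gamma(c)]$, the point $\gamma(c)$ is the unique nonnegative solution of $Df_c(x)=D\MM f_c(0)$. Both sides are jointly continuous and $\gamma$ is bounded, so $\gamma$ is continuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
i) All constants below depend only on $\lambda,\theta,\mu,\sigma$. Assume that $\Phi(c)>b(1-c)$, so that $c<\hat c$. We have
\[
\Phi(c)p-f_c=(\hat c-c)x+\int_{\hat c}^1\big(\delta(y)p-v_y\big)dy,
\]
and $0\le\delta<b$ on $(\hat c,1]$. By Lemma~\ref{lem:X}, both $|f_c/\Phi(c)-p|$ and $|\MM f_c/\Phi(c)-\MM p|$ are at most $C(1+|x|)(1-c)/\Phi(c)$.

The transform of $p$ is strictly convex on $(-\infty,0]$. By (M2) and continuity, $\MM p>p$ on $(-\infty,\varepsilon]$ for some $\varepsilon>0$. Hence $\varepsilon\notin\cA_c$, that is $\gamma(c)>\varepsilon$, when $\Phi(c)/(1-c)$ is large.

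The function $p/\psi$ attains a positive maximum at some point $\gamma_\infty$. This is a contact point of $p$, so $\gamma_\infty>\varepsilon$. By \eqref{eq:uc} and (M3), $\gamma(c)\le\gamma_\infty$. For large $\Phi(c)/(1-c)$ we conclude that
\[
Q(\eta(\gamma(c)),c)\le(1-c)\,q(\eta(\gamma_\infty))<\Phi(c)\varepsilon<\Phi(c)\gamma(c).
\]
For the last claim, take $\delta(y)=b\,e^{L(\hat c-y)}$ with $L$ large, and apply Theorem~\ref{thm:main}-ii).

\medskip
ii) We first show that $\eta'<1$. This is a known Tur\'an type inequality for parabolic cylinder functions \cite{Seg,Koch}, and we include a short proof. Put $\alpha:=\lambda/\theta$, $u:=\sqrt{2\theta}\,(x-\mu)/\sigma$ and $J_s:=\int_0^\infty t^se^{-t^2/2-ut}dt$. Then $\phi$ is a constant multiple of $J_{\alpha-1}$ (see \cite[App.~B]{DFMM}), and
\[
\eta'=\frac{\phi\phi''}{b\,(\phi')^2}=\frac{\alpha J_{\alpha-1}J_{\alpha+1}}{(\alpha+1)J_\alpha^2}.
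\]
Integration by parts gives $sJ_{s-1}=J_{s+1}+uJ_s$ for $s>0$. So, by the Cauchy--Schwarz inequality,
\[
(\alpha+1)J_\alpha^2-\alpha J_{\alpha-1}J_{\alpha+1}=J_\alpha J_{\alpha+2}-J_{\alpha+1}^2>0 .
\]

Now suppose that \eqref{K} holds at $c'$, and let $c<c'$. Put $\xi:=\eta(\gamma(c'))$. By \eqref{eq:Qpos}, $Q(\xi,s)/\Phi(s)$ is the average over $[s,1]$, with weight $\delta$, of the nondecreasing function $\min\{q(\xi)/\delta(y),\xi\}$. It is therefore nondecreasing in $s$, and so $Q(\xi,c)<\Phi(c)\gamma(c')$.

Since $\gamma(c)\ge\gamma(c')>0$, inequality \eqref{eq:star} holds for all $x\ge0$. Together with $\eta'<1$, it shows that $x\mapsto Q(\eta(x),c)-\Phi(c)x$ decreases on $[0,\infty)$. This function is negative at $\gamma(c')$, hence at $\gamma(c)$, which is \eqref{K} at $c$. Finally, the set where \eqref{K} holds is relatively open in $[0,1)$, by continuity of $\gamma$.
\end{proof}

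\section{Facts on the Price Process}

Since the coefficients of \eqref{eq:X} are Lipschitz and $\sigma>0$, the process $X$ is a regular diffusion on $\R$ with natural boundaries, and $\EE X_t=\mu+(x-\mu)e^{-\theta t}$. The functions $\phi$ and $\psi$ are $C^2$, with $\phi'<0<\psi'$. If $H_z$ is the hitting time of $z$, then $\EE[e^{-\lambda H_z}]$ equals $\phi(x)/\phi(z)$ for $x\ge z$ and $\psi(x)/\psi(z)$ for $x\le z$ (see \cite[Ch.~II]{BS}).

\begin{lemma}\label{lem:X}
We have $\EE\sup_te^{-\lambda t/2}|X_t|\le C(1+|x|)$. Moreover $\psi(z)/z\to\infty$ and $\phi(-z)/z\to\infty$ as $z\to\infty$.
\end{lemma}

\begin{proof}
Choose $L$ with $\sigma^2\le L(1+x^2)$, and $r>1$ with $L(r-1)<2\theta$. The function $h(x):=(1+x^2)^{r/2}$ satisfies
\[
\limsup_{|x|\to\infty}\frac{\LL h}{h}\le\frac{Lr(r-1)}2-r\theta<0 .
\]
So $\LL h$ is bounded above, and $e^{-\lambda t/2}(h(X_t)+C_0)$ is a positive supermartingale for large $C_0$. By the maximal inequality, $\sup_te^{-\lambda t/2}|X_t|$ exceeds $s$ with probability at most $(h(x)+C_0)s^{-r}$. Integrating in $s$ gives the first claim. Optional stopping from $x=0$ gives $\EE[e^{-\lambda H_z}]\,h(z)\le1+C_0$, which implies the second.
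\end{proof}

\begin{lemma}\label{lem:eta}
The function $\eta$ is a $C^1$ bijection of $\R$ and satisfies \eqref{eq:eta2}.
\end{lemma}

\begin{proof}
By definition, $q(\eta(x))=x+\phi/|\phi'|>x$. The equation $\LL\phi=\lambda\phi$ gives
\[
b(\eta-x)=\frac{\sigma^2\phi''}{2\lambda|\phi'|},
\]
and \eqref{eq:eta} gives $(N(\eta-x))'=-N<0$. If $\eta(x_0)\le x_0$ for some $x_0$, then $\phi''<0$ on $(x_0,\infty)$. This is impossible for a positive decreasing function. So $\eta(x)>x$ everywhere, whence $\eta'>0$ and $\eta(+\infty)=+\infty$.

If $\eta\ge-C$ for some constant $C$, then $D(p+C)=N(\eta+C)\ge0$. The transform of $p+C$ vanishes at $0+$, so we would have $p+C\ge0$ on $\R$, which is false. Thus $\eta(-\infty)=-\infty$.
\end{proof}

\end{document}
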